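# Giant cycles and short cycles in the assignment problem for partially symmetric random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a cost matrix $R$ with independent, identically distributed entries, the optimal assignment is a uniform random permutation. We ask at which cycle lengths this uniformity survives for the matrix $R+\lambda R^t$, $0<\lambda<1$. We prove that a fraction $\vartheta(\lambda)>0$ of the indices lies on giant cycles, whose lengths follow the Poisson–Dirichlet law of a uniform permutation. The numbers of $k$-cycles, $k\ge3$, converge to independent Poisson variables with means $q_k/k$, and we express $q_k$ through traces of two integral operators. The uniform value $q_k=1$ is approached exponentially fast in $k$. It is not exact, however: for every fixed $k$, odd or even, $q_k<1$ when $\lambda$ is close to $1$.

## 1. Introduction

In the *assignment problem* one is given an $N\times N$ matrix $d$ and looks for the permutation $\sigma$ with the least cost $\sum_i d_{i\sigma(i)}$. For independent random entries the minimal cost is well understood. Its limit was predicted by Mézard and Parisi [3], and the prediction was proved by Aldous [4] and, for other behaviours of the density at zero, by Wästlund [5] and Salez [6]. The permutation itself is uniformly distributed, because the rows can be permuted independently of the columns.

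Esteve and Falceto [1, 2] broke this invariance by taking the matrix $R+\lambda R^t$, and studied the expected number $P_k$ of $k$-cycles. For $\lambda>0$ their simulations show of order $\sqrt N$ one-cycles and of order $N$ two-cycles. They found $kP_k\simeq1$ for short odd cycles, and an abrupt fall of $kP_k$ from $1$ to $0$ for $k$ comparable with $N$. They reproduced these data by an ansatz, with fitted parameters, in which the probability of a permutation depends only on its numbers of one and two-cycles. The dependence on $\lambda$ of the short even cycles was left as an open problem.

Here we ask *at which lengths the cycles of $\sigma$ are really those of a uniform permutation*, once the invariance responsible for this is lost. We find the limit laws of the macroscopic cycles and of the cycles of each fixed length. To our knowledge neither was known for any $0<\lambda<1$.

Local limit theorems for optimal matchings [4, 7] do not decide the question. They do not see the length of a long cycle, nor the $O(1)$ indices that lie on $k$-cycles. We extract this global information from the local limit by planting a few edges in different ways and comparing the optima.

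Several ingredients come from earlier work. The local limit follows the method of [4], with the endogeny criterion of [8], which was verified for the logistic equation in [9]. The exchange of arcs in section 5 is the move of Karp's patching algorithm [10], and the link between such moves and the Poisson–Dirichlet law is familiar from [11]. Integrals of cavity fields around loops appear in the physics literature on finite size corrections to the cost [12–14].

Section 2 defines the model and section 3 states the results. The local limit occupies section 4. Giant cycles are treated in section 5, short cycles in section 6, and the behaviour of $q_k$ in section 7.

## 2. Description of the problem

Let the $R_{ij}$ be independent with a density $\rho$ on $[0,\infty)$. We assume that $\rho$ is bounded, has all moments finite and satisfies $\rho(0+)=1$. This covers the uniform and exponential densities used in [2]. Fix $0<\lambda<1$ and set
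$$d_{ij}=\sqrt{N/\lambda}\,(R_{ij}+\lambda R_{ji}).$$
The prefactor does not affect the optimal permutation $\sigma$, which is almost surely unique. We write $D(d)$ for its cost, $p_k$ for its number of $k$-cycles, and $P_k=\langle p_k\rangle$. "Whp" means with probability tending to one.

For $i\ne j$ we call $(d_{ij},d_{ji})$ the *mark* of the edge $\{i,j\}$. Put
$$\Gamma=\{\lambda x<y<x/\lambda\},\qquad n=\frac{\lambda}{1-\lambda^2}\,1_\Gamma,\qquad \bar n(x,y)=\int_y^\infty n(x,y')\,dy' .$$
The density of a mark, multiplied by $N$, is $O(n)$ and tends to $n$ uniformly on bounded subsets of $\Gamma$. Both marginals of $\nu=n\,dx\,dy$ are $x_+dx$.

The cavity equation for this marginal is
$$F(s)=\exp\Big(-\int (s+t)_+F(t)\,dt\Big).\tag{1}$$
It has a unique solution by [6], being the case of pseudo-dimension two up to a change of scale. The solution is the tail function of a law with a positive density $f=Fh$, where $h(s)=\int(s+t)_+f(t)\,dt$. By (1), $F$ has Gaussian decay at $+\infty$. The function $h$ has Gaussian decay at $-\infty$ and linear growth at $+\infty$.

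Each index has a row field $X$ and a column field $Y$. Their joint law $\mu$ is the solution, with both marginal tails equal to $F$, of
$$(X,Y)\overset{\rm law}=\Big(\min_l\,(x_l-Y_l),\ \min_l\,(y_l-X_l)\Big).\tag{2}$$
Here $(x_l,y_l)$ is a Poisson process of intensity $\nu$, and the $(X_l,Y_l)$ are independent with law $\mu$. We show in section 4 that $\mu$ exists and is unique. Let
$$G(s,t)=\mu(X>s,\,Y>t),\qquad G_1=-\partial_sG.$$

On the variables $(X,Y,x,y,X',Y')$ define
$$\pi=\mu\otimes\nu\otimes\mu,\qquad \Omega=\{(x,y)\in\Gamma,\ x<X+Y',\ y>X'+Y\},\qquad \vartheta=\pi(\Omega).$$
Finally, for $\xi=(u,v)$ and $\xi'=(u',v')$, define the kernels
$$T_0(\xi,\xi')=n(u+v',u'+v)\,G(\xi'),\qquad T_1(\xi,\xi')=\bar n(u+v',u'+v)\,G_1(\xi'),$$
and put $T=T_0+T_1$. The trace of a product of kernels means their cyclic integral.

## 3. Results

**Theorem.** For $0<\lambda<1$ the following statements hold, the first four as $N\to\infty$.

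*i) One-cycles.*
$$P_1\sim\frac{\sqrt{\lambda N}}{1+\lambda}\,\langle(X+Y)_+\rangle .$$

*ii) Two-cycles.* $2p_2/N\to1-\vartheta$ in probability, and $0<\vartheta<1$.

*iii) Giant cycles.* Let $\ell_1\ge\ell_2\ge\dots$ be the lengths of the remaining cycles. Then $(\ell_1,\ell_2,\dots)/(\vartheta N)$ converges in law, in $\ell^1$, to the Poisson–Dirichlet distribution PD(1).

*iv) Short cycles.* The variables $p_3,p_4,\dots$ converge jointly, with all moments, to independent Poisson variables of means $q_k/k$, where
$$q_k=\begin{cases}\operatorname{tr}T^k-\operatorname{tr}T_0^k,& k\text{ odd},\\[2pt] \operatorname{tr}T^k-2\operatorname{tr}(TT_0)^{k/2}+\operatorname{tr}T_0^k,& k\text{ even}.\end{cases}\tag{3}$$

*v) Large $k$.* There is $c=c(\lambda)>0$ such that $q_k=1+O(e^{-ck})$.

*vi) The symmetric limit.* As $\lambda\uparrow1$, $q_k\to0$ for even $k$. For odd $k$,
$$q_k\to\operatorname{tr}K^k\in(0,1),\qquad K(s,t)=\sqrt{F(s)}\,(s+t)_+\sqrt{F(t)}.$$

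By iii), the longest cycle has mean length asymptotic to $0.6243\ldots\times\vartheta N$. Moreover, for $0<a<b$,
$$\sum_{aN<k\le bN}P_k\to\log\frac{\min(b,\vartheta)}{\min(a,\vartheta)}.$$
This locates the abrupt fall seen in [2] at $k=\vartheta N$. Formula (3) gives the curves for even cycles asked for there. Item vi) shows that the value $kP_k=1$ reported for short odd cycles is only an approximation.

## 4. Local solution of the model

### 4.1 The infinite tree

**Lemma 1.** Suppose that $X$ and $X'$ both have tail $F$, and that $(X,X')$ has the law of $(\min(x_l-X_l),\min(x_l-X'_l))$. Here $x_l$ is a Poisson process of intensity $x_+dx$ and the $(X_l,X_l')$ are independent copies of $(X,X')$. Then $X=X'$ almost surely.

*Proof.* Let $\psi(s)=\Pr(X>s\ge X')=\Pr(X'>s\ge X)$. Comparing the Poisson formulas for $\Pr(X>s)$ and $\Pr(X>s,X'>s)$ gives
$$-\log\big(1-\psi(s)/F(s)\big)=\int(s+t)_+\psi(t)\,dt.$$
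Integrate against $f(s)$. The right side becomes $\int h\psi=\int f\psi/F\le1$. Since $-\log(1-z)>z$ for $z>0$, we get $\psi=0$. ∎

Let $\mathcal W$ be the random tree in which the weights from each node to its children form a Poisson process of intensity $x_+dx$. By (1) it carries fields $X_a=\min_b(w_{ab}-X_b)$, with $b$ running over the children of $a$. The fields at each depth are independent, have tail $F$, and are independent of the weights above them. Two versions that are conditionally independent given the weights coincide, by Lemma 1. Hence the fields are measurable functions of the weights [8].

Let $\mathcal T$ be the analogous tree with marks of intensity $\nu$. Splitting each vertex into a row and a column turns $\mathcal T$ into two disjoint, dependent copies of $\mathcal W$. Their root fields solve (2). Conversely, any solution of (2) with marginals $F$ generates the above fields on each copy. So $\mu$ exists, is unique, and is symmetric.

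We have $G=e^{-\Lambda}>0$, where
$$\Lambda(s,t)=\int\nu(x\le u+t\ \text{ or }\ y\le v+s)\,\mu(du\,dv)<\infty.$$
If $(u,v)$ is in the support of $\mu$, then so is $(x-v,y-u)$ for every $(x,y)\in\Gamma$, because $G>0$. Apply this twice and use $\Gamma-\Gamma=\mathbb R^2$. It follows that **$\mu$ has full support**. Consequently
$$\partial_t\Lambda(s,t)=\int\bar n(u+t,v+s)\,\mu(du\,dv)\in(0,h(t)],\tag{4}$$
and by symmetry $0<G_1(s,t)\le G(s,t)h(s)$. As $\bar n$ is Lipschitz, $\mu$ has the density $\varphi=\partial_s\partial_tG$.

In $\mathcal W$ let $X_{b|a}$ be the field of $b$ when the edge $ab$ is removed. Call $w_{ab}-X_{b|a}$ the *offer* of $b$ to $a$, and let $m_a<m'_a$ be the two smallest offers to $a$. The best offer to $a$ comes from $b$ exactly when
$$w_{ab}<X_{a|b}+X_{b|a}.$$
This condition is symmetric, so it selects a perfect matching. Put $U_a=(m_a+m_a')/2$.

**Lemma 2.** Every edge satisfies $U_a+U_b\le w_{ab}$. Almost surely, the selected matching is the only perfect matching on whose edges equality holds.

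*Proof.* A selected edge has $w_{ab}=m_a+m'_b=m'_a+m_b$. Any other edge has $w_{ab}\ge m'_a+m_b$ and $w_{ab}\ge m_a+m_b'$, with two equalities only if each end makes the second best offer to the other. A second perfect matching with equality would therefore produce a doubly infinite path of best and second best offers. Along this path the gap $g=m_a'-m_a>0$ is constant.

It suffices to exclude such a path through the root $a_0$. One half of it would be $a_0,a_1,\dots$, where $a_{j+1}$ is the child making the best offer to $a_j$. For every even $j$, the two best offers from the children of $a_j$ would then differ by at least $g$.

The fields $Z_j$ of the $a_j$ form a Markov chain with transition density $(s+t)_+f(t)/h(s)$. It has an invariant probability density proportional to $fh$, which is equivalent to the initial law. So $Z_{2j}$ returns infinitely often to some bounded interval. Given the chain, the differences between the two best offers are independent, and the $j$th exceeds $\epsilon$ with probability $F(Z_j+\epsilon)/F(Z_j)$. Their infimum over even $j$ is therefore zero. ∎

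### 4.2 Finite matrices

**Lemma 3.** There is an optimal dual solution, that is, $u_i+v_j\le d_{ij}$ with equality for $j=\sigma(i)$, such that every moment of $(u_i)_+$ and $(v_i)_+$ is bounded uniformly in $i$ and $N$. Moreover, for every $p$,
$$\Pr\big(\max_i d_{i\sigma(i)}>N^{1/4}\big)=O(N^{-p}).\tag{5}$$

*Proof.* Choose a dual solution after a uniform relabelling of the indices, so that it is exchangeable. Shift it so that $0$ is a median of $u$. Since $u_i+v_{\sigma(i)}\ge0$, at most half of the $u_i$ and at most half of the $v_j$ are negative.

For $1\le m\le N/2$ put $B_m=C\sqrt{\log(eN/m)}$. A block with $\lceil m/2\rceil$ rows and $N-m$ columns contains at least $mN/10$ independent off-diagonal entries. It has no entry below $B_m$ with probability at most $e^{-cmB_m^2}$, and there are at most $(eN/m)^{2m}$ such blocks. So, for $C$ large, outside an event of probability $O(N^{-p})$ every such block and every transposed block has an entry below $B_m$.

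In that case, if at most $m$ columns have $v_j<-t$, then at most $m/2$ rows have $u_i>t+B_m$. In turn at most $m/2$ columns have $v_j<-t-B_m$. Iterating, at most $2^{-r}N$ rows have $u_i>C'r^{3/2}$, and the same holds for the columns. This gives the moment bounds and (5). On the exceptional event we use $u_i,v_j\le\max d$, whose moments are polynomial in $N$. ∎

The *$L$-ball* of an index is the marked graph explored from it in $L$ steps along edges with marks in $[0,L]^2$. The balls of a fixed number of indices are whp disjoint, and they converge in total variation to independent copies of the root ball of $\mathcal T$. Fix $L=L_N\to\infty$ so slowly that this remains true.

Define $\xi_i=(X_i,Y_i)$ as the conditional mean of the root fields of $\mathcal T$, given that the root ball equals the ball of $i$. Set it to $0$ if that ball is not a tree. Define $\xi_{i|j}$ likewise with the edge $\{i,j\}$ removed. By martingale convergence, the fields of finitely many indices tend to independent variables of law $\mu$.

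**Lemma 4.** For every $B$, the expected number of pairs $i\neq j$ with $d_{ij}\le B$ that violate
$$\sigma(i)=j\iff d_{ij}<X_{i|j}+Y_{j|i}\tag{6}$$
is $o(N)$.

*Proof.* By mass transport, the selected edge at the root of $\mathcal W$ has mean weight $c^*=2\langle U\rangle$.

Take the arcs of cost at most $B$ that satisfy the inequality in (6), and discard those that share a row or a column. This partial assignment has mean cost at most $(c^*+o(1))N$. The mean fraction of rows that it misses is at most $\epsilon_B+o(1)$, where $\epsilon_B\to0$ as $B\to\infty$. Now $D(d)=\sum u_i+\sum v_j$ is at most the cost of the partial assignment plus the dual variables of the missed rows and columns. Lemma 3 and the Cauchy–Schwarz inequality give $\limsup\langle D\rangle/N\le c^*$.

The costs used by $\sigma$ are thus tight, while $d_{ii}\to\infty$ in probability. So every subsequential local limit of $(d,\sigma)$ is $\mathcal T$ with a unimodular perfect matching of rows to columns, of mean cost at most $c^*$. By mass transport, the mean of $U_a+U_b$ over this matching is $c^*$. By Lemma 2 it is the selected matching. That matching is a measurable function of the marks, and approximating it by local functions gives the claim. ∎

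Call $(\xi_{i|j},d_{ij},d_{ji},\xi_{j|i})$ the *type* of the arc $i\to j$. By Lemmas 3 and 4, up to $o(N)$ exceptions in mean, the arcs of $\sigma$ outside one and two-cycles are its arcs with type in $\Omega$. Truncating the costs and taking two moments shows that their number is $(\vartheta+o(1))N$ in probability. Likewise $1-\vartheta=\pi(x<X+Y',\,y<X'+Y)$. Both measures are positive because $\mu$ has full support. This proves ii).

### 4.3 Planted edges

Fix a finite set $I$ of indices. Let $d^0$ be $d$ with all entries in $I\times I$ replaced by $+\infty$, and compute the fields $\xi_i$, $i\in I$, in $d^0$. For $A,A'\subset I$ of equal size put
$$\Delta(A,A')=D(d^0)-D(d^0\text{ without rows }A\text{ and columns }A'),$$
$$\Delta^*(A,A')=\sum_{i\in A}X_i+\sum_{j\in A'}Y_j.$$
For a partial assignment $M$ inside $I$, with tails $A$ and heads $A'$, we also write $\Delta(M)$ and $\Delta^*(M)$.

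Let $H$ be a graph on $I$, and let $d^z$ be $d^0$ with marks $z\in\Gamma^H$ placed on the edges of $H$. Inside $I$, the optimum of $d^z$ uses the partial assignment along $H$ that attains
$$V_H(z)=\max_M\,[\Delta(M)-z(M)],$$
where $z(M)$ is the cost of $M$. Replacing $\Delta$ by $\Delta^*$ defines the *additive problem*, with value $V_H^*(z)$.

To *plant* $H$ is to condition $d$ on the marks $z$ of $H$ lying in $\Gamma_B=\Gamma\cap[0,B]^2$. This event is independent of $d^0$, has probability of order $N^{-|H|}$, and makes $z$ asymptotically uniform. The other entries in $I\times I$ exceed $N^{1/4}$ whp. By (5), after planting, $\sigma$ is whp the optimum of $d^z$.

**Lemma 5.** (a) All moments of $\Delta(M)_+$ are bounded.

(b) If a forest $H$ is planted, the true and the additive problem have whp the same maximiser. Moreover $V_H-V_H^*\to0$ in probability, uniformly on $\Gamma_B^H$.

*Proof.* (a) Condition on all entries in $I\times I$ exceeding $N^{1/4}$. This event is independent of $d^0$ and holds whp. Outside the event in (5) we have $D(d^0)=D(d)$, so weak duality gives $\Delta(A,A')\le\sum_Au_i+\sum_{A'}v_j$. On the event in (5) use $\Delta\le N\max d$. Lemma 3 now gives the claim.

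(b) Let $H$ have $c$ components. In the unconditioned matrix, the expected number of copies of $H$ with marks in $\Gamma_B$ is of order $N^c$. The number through a given index is $O(N^{c-1})$ in $L^2$. By Lemma 4 and Cauchy–Schwarz, the expected number of copies that contain a violation of (6) is $o(N^c)$. By exchangeability, (6) holds whp on all arcs of the planted forest.

On a forest, the recursion for the fields is the exact dynamic programme for the additive problem, and (6) selects its maximiser. Ties have probability zero in the limit. This proves the first claim.

The functions $V_H$ and $V_H^*$ are uniformly Lipschitz, and the gradient of each is minus the indicator of its maximiser. So the gradient of their difference tends to zero in $L^1$ on the convex set $\Gamma_B^H$, and the oscillation of the difference tends to zero in probability. At the corner where all costs equal $B$, both functions vanish unless some $\Delta(M)$ or $\Delta^*(M)$ exceeds $B$. By (a) this has small probability for large $B$, and we are free to enlarge $B$. ∎

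Everything in this section remains valid after a bounded number of indices has been deleted. Whp such a deletion does not change the fields of finitely many other given indices.

## 5. The giant cycles

A *box* is a product $Q=Q_1\times Q_2\times Q_3$ of three nonempty bounded open rectangles whose closure lies in $\Omega$. The factors constrain the fields of the tail, the mark, and the fields of the head. Every box has $\pi(Q)>0$.

The next lemma replaces the invariance under row permutations that holds at $\lambda=0$.

**Lemma 6.** Let $Q^1,\dots,Q^r$ be boxes with the same third factor, or with the same first factor. Fix distinct indices $i_1,j_1,\dots,i_r,j_r$, and condition on $i_a\to j_a$ having type in $Q^a$ for each $a$. Then whp all these arcs belong to $\sigma$. The permutation $\tau\in S_r$ given by the first return of $\sigma$ to $\{i_1,\dots,i_r\}$ is asymptotically uniform.

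*Proof.* Suppose that the third factors agree, and let $I$ consist of the $2r$ indices. Up to an error $o(1)$, the conditioning amounts to planting the $r$ edges and then restricting their marks and the fields of $d^0$. The restriction has probability bounded away from zero. Under it, the law of $d^0$ is invariant under relabelling $j_1,\dots,j_r$.

For $\beta\in S_r$, let $\sigma^\beta$ be the optimum when the $a$th mark is placed on $(i_a,j_{\beta(a)})$, with the same $d^0$. Its first return permutation $\tau^\beta$ has the law of $\tau^{\rm id}$.

By the definition of $\Omega$ and Lemma 5, whp $\sigma^\beta$ contains every arc $i_a\to j_{\beta(a)}$ and none of the reverse arcs. The rest of $\sigma^\beta$ is then the optimum of $d^0$ without the rows $i_a$ and the columns $j_a$. **This optimum does not depend on $\beta$.** Hence $\tau^\beta=\tau^{\rm id}\circ\beta$ whp, and every limit law of $\tau$ is invariant under right multiplication.

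If the first factors agree, permute the tails instead. ∎

For a cycle $\gamma$ of $\sigma$, let $w_\gamma(Q)$ be its number of arcs with type in $Q$, divided by $N\pi(Q)$. Expand
$$\Big\langle\prod_{l=1}^m\sum_\gamma w_\gamma(Q)^{r_l}\Big\rangle,\qquad r=r_1+\dots+r_m,$$
as a sum over $r$-tuples of arcs of $\sigma$. Only $O(N^{r-1})$ tuples repeat an index. The conditioning event of Lemma 6 has probability asymptotic to $(\pi(Q)/N)^r$. So the moment tends to the probability that each of $m$ given disjoint blocks, of sizes $r_l$, lies within a cycle of a uniform element of $S_r$.

These are the corresponding moments of PD(1), since sampling $r$ points from PD(1) gives the cycle partition of a uniform permutation [15]. In particular $\sum_\gamma w_\gamma(Q)\to1$. On decreasing sequences of bounded sum, the power sums of order at least two are continuous for coordinatewise convergence and separate points. Hence the decreasing rearrangement of $w(Q)$ converges in law to PD(1). The convergence holds in $\ell^1$ because the total masses converge.

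Next we show that $w(Q)$ is asymptotically the same for all boxes. If $Q$ and $Q'$ share their first or their third factor, Lemma 6 with $r=2$ gives
$$\big\langle\|w(Q)-w(Q')\|_2^2\big\rangle\to\tfrac12+\tfrac12-2\cdot\tfrac12=0.$$
If $Q'\subset Q$, the same conclusion follows in two steps, through $Q_1'\times Q_2'\times Q_3$. It extends to intersecting boxes through their intersection. Since $\Omega$ is open and convex, any two boxes are joined by a finite chain of intersecting boxes, so it holds for all pairs.

Finally, choose finitely many disjoint boxes $Q^l$ of total measure at least $\vartheta-\epsilon$. By the proof of ii),
$$\sum_{|\gamma|\ge3}\Big|\frac{|\gamma|}N-\sum_l\pi(Q^l)w_\gamma(Q^l)\Big|\le\epsilon+o(1)$$
in probability. Thus the vector $(|\gamma|/N)$ is within $2\epsilon+o(1)$ of $\vartheta\,w(Q)$ in $\ell^2$. As $\epsilon$ is arbitrary and $\sum_j\ell_j/N\to\vartheta$, iii) follows.

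## 6. The short cycles

Lemma 5(b) does not apply to a planted cycle. We shall see that the only missing information is the cost of deleting whole indices.

**Lemma 7.** $\Delta(J,J)-\Delta^*(J,J)\to0$ in probability for every $J\subset I$.

*Proof.* Whp the optima of $d$ and $d^0$ agree, also after $J$ is deleted. By deleting one index at a time, it suffices to show that $\delta=D(d)-D(d\text{ without index }1)$ satisfies $\delta-X_1-Y_1\to0$.

Take $I=\{1,2,3\}$ and suppose $|X_1|,|Y_1|\le b$. Let $\mathcal E$ be the event that $X_2,Y_3>b+2$ and $Y_2,X_3<-b$. Plant the edges $\{2,1\}$ and $\{1,3\}$ with marks in $\Gamma_2$. On $\mathcal E$ the additive maximiser is $2\to1\to3$, so the two claims of Lemma 5(b) give
$$\Delta(\{1,2\},\{1,3\})=X_1+X_2+Y_1+Y_3+o(1).$$
Now delete index $1$ and plant only $\{2,3\}$. The maximiser is $2\to3$, so in this smaller matrix
$$\Delta(\{2\},\{3\})=X_2+Y_3+o(1).$$
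The difference of the two left sides is whp $\delta$. Hence the event
$$\mathcal F=\{|\delta-X_1-Y_1|>\epsilon,\ |X_1|,|Y_1|\le b\}$$
satisfies $\Pr(\mathcal F\cap\mathcal E)\to0$.

With the fields computed in $d$, the event $\mathcal F$ is invariant under relabelling $2,\dots,N$. The fraction of pairs of indices whose fields satisfy the conditions of $\mathcal E$ tends in probability to a constant $c_b$, which is positive by full support. So $\Pr(\mathcal F\cap\mathcal E)=c_b\Pr(\mathcal F)+o(1)$, and $\Pr(\mathcal F)\to0$. Let $b\to\infty$. ∎

Take $I=\{1\}$. Index $1$ is fixed exactly when $d_{11}<\Delta(I,I)$, and these two variables are independent. Also $\sqrt N\Pr(d_{11}<t)$ is $O(t_+)$ and tends to $\sqrt\lambda\,t_+/(1+\lambda)$. Lemmas 5(a) and 7 therefore give i).

### 6.1 Factorial moments

Let $H$ be a disjoint union of cycles of lengths $k_1,\dots,k_m\ge3$ that covers $I$, and put $r=|I|$. Let $M_0$ run around each cycle in a chosen direction. The corresponding joint factorial moment of the $p_k$ is
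$$\frac{N(N-1)\cdots(N-r+1)}{k_1\cdots k_m}\,\Pr(M_0\subset\sigma).$$

If $M_0\subset\sigma$, comparison with the optimum of $d^0$ gives $z(M_0)\le\Delta(I,I)$. So the marks with $z(M_0)>B$ contribute at most
$$C\big\langle\Delta(I,I)^{2r};\ \Delta(I,I)>B\big\rangle$$
to $N^r\Pr(M_0\subset\sigma)$. By Lemma 5(a) this is uniformly small for large $B$. It remains to study planted $H$.

In each component of $H$, a partial assignment either runs around the whole cycle or misses an edge. Group the assignments by specifying the components that are run around, their directions, and one missed edge in every other component. Let $J$ be the set of indices of the former components, and $H'$ the remaining forest. The best value in the group is
$$\Delta(J,J)-(\text{cost of the directed cycles})+V_{H'}(z),$$
where $V_{H'}$ is computed with $J$ deleted. By Lemmas 5(b) and 7, this differs by $o(1)$ from its additive counterpart.

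The assignment $M_0$ forms a group by itself and belongs to no other. In the limiting additive problem its ties have measure zero, and the components decouple. Therefore $N^r\Pr(M_0\subset\sigma)\to q_{k_1}\cdots q_{k_m}$, where
$$q_k=(\mu\otimes\nu)^{\otimes k}\big(\text{the directed $k$-cycle solves the additive problem}\big).\tag{7}$$
The method of moments gives the Poisson limits in iv).

### 6.2 The trace formula

Label the cycle by $t\in\mathbb Z_k$, with $x_t=d_{t,t+1}$ and $y_t=d_{t+1,t}$. By linear programming duality, the event in (7) holds exactly when the system
$$u_t\le X_t,\qquad v_t\le Y_t,\qquad u_t+v_{t+1}=x_t,\qquad u_{t+1}+v_t\le y_t\tag{8}$$
has a solution. After $v$ is eliminated, the conditions $v_t\le Y_t$ become lower bounds on $u$, and the remaining conditions read
$$u_{t+1}\le\min(X_{t+1},\ u_{t-1}+y_t-x_{t-1}).\tag{9}$$

The map $t\mapsto t+2$ has one orbit for odd $k$ and two for even $k$. Discard the null set on which the increments $y_t-x_{t-1}$ sum to zero over an orbit. If (8) is solvable, these sums are then positive, and the solution with the largest $u$ has equality in (9). It is the only solution with equality, because going once around an orbit gives $u=\min(\text{const},u+S)$ with $S>0$.

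For this solution put $\varepsilon_t=1$ if $u_t=X_t$, and $\varepsilon_t=0$ otherwise. Every orbit contains a $1$. Fix such a word $\varepsilon$, and use the $(u_t,v_t)$ as integration variables in place of the following ones:

- all the $x_t$;
- the $X_t$ with $\varepsilon_t=1$;
- the $y_{t-1}$ with $\varepsilon_t=0$.

Following each orbit from a $1$ shows that this change of variables is triangular, with Jacobian $\pm1$.

Now integrate the remaining variables subject to (8). If $\varepsilon_{t+1}=0$, the mark is $(u_t+v_{t+1},u_{t+1}+v_t)$ and the fields at $t+1$ exceed $(u_{t+1},v_{t+1})$. This gives a factor $T_0$. If $\varepsilon_{t+1}=1$, we integrate over $y_t>u_{t+1}+v_t$ and $Y_{t+1}>v_{t+1}$, which gives $T_1$. Thus
$$q_k=\sum_\varepsilon\operatorname{tr}(T_{\varepsilon_1}\cdots T_{\varepsilon_k}),$$
where the sum runs over the words with a $1$ in each orbit. All the traces are finite by (10) below, so inclusion and exclusion gives (3).

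## 7. The behaviour of $q_k$

We use Jentzsch's theorem [16] in the following form. A Hilbert–Schmidt operator with an almost everywhere positive kernel has a positive spectral radius. This radius is an algebraically simple eigenvalue and exceeds the modulus of every other eigenvalue. It is the only eigenvalue with a nonnegative left or right eigenfunction.

### 7.1 Large $k$

Let $W(u,v)=\exp(-3u_+-u_--3v_+-v_-)$, where $u_\pm$ are the positive and negative parts of $u$. On the support of $T$ we have $v'_-\le u_+$, and on that of $T_0$ also $u'_-\le v_+$. Furthermore
$$G(\xi')\le\sqrt{F(u')F(v')},\qquad T_1(\xi,\xi')\le(u+v')_+\,G(\xi')\,h(u').$$
The Gaussian decay of $F$ and $h$ then gives
$$W(\xi)\,T(\xi,\xi')/W(\xi')\le Ce^{-(|\xi|+|\xi'|)/2}.\tag{10}$$
After this conjugation, which preserves traces, $T$ and $T_0$ are Hilbert–Schmidt operators on $L^2(\mathbb R^2)$.

By (4),
$$-\partial_{v'}G(\xi')=\int\varphi(\xi)\,\bar n(u+v',u'+v)\,G(\xi')\,d\xi.$$
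Applying $-\partial_{u'}$ yields
$$\varphi(\xi')=\int\varphi(\xi)\,T(\xi,\xi')\,d\xi.$$
So the cavity equation itself supplies the eigenvalue $1$. The conjugated eigenfunction $\varphi/W$ is integrable, and hence lies in $L^2$ by (10).

The kernel $T_1$ is positive when $u+v'>\max(0,\lambda(u'+v))$. Passing through points near $(b,b)$ with $b$ large shows that $T_1^2>0$ everywhere. Jentzsch's theorem for $T^2$ shows that $1$ is a simple eigenvalue of $T$ and that all the others have smaller modulus.

Next, $TT_0=T^2-TT_1<T^2$ pointwise. If $TT_0$ had spectral radius at least $1$, the Krein–Rutman theorem would give a nonnegative eigenfunction for it, and pairing that eigenfunction with $\varphi$ would contradict the strict inequality. So $TT_0$ has spectral radius less than $1$. The same holds for $T_0$, since $T_0^2\le TT_0$.

The eigenvalues of these operators are square summable, and the traces in (3) are their power sums. This proves v).

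### 7.2 The symmetric limit

As $\lambda\uparrow1$, $\nu$ tends vaguely to the measure $w_+dw$ on the diagonal. The marginals of $\mu$ do not depend on $\lambda$, and every limit point of $\mu$ satisfies the hypothesis of Lemma 1. So $\mu$ also concentrates on the diagonal. The event in (7) implies $\sum x_t\le\sum(X_t+Y_t)$, which makes large marks uniformly negligible. We may therefore pass to the additive problem with $X_t=Y_t$ and $x_t=y_t=w_t$.

For even $k$, the value of the cycle is the average of the values of its two decompositions into two-cycles, as observed in [1, 2]. It is optimal only on a null set, so $q_k\to0$.

For odd $k$, reflection shows that $2q_k$ is the measure of the event that one of the two directions is optimal. The boundary of this event is null for the limit measure. In the limit we can symmetrise (8), which becomes $u_t\le X_t$ and $u_t+u_{t+1}=w_t$. The map $u\mapsto w$ has Jacobian $2$, so $2q_k\to2\operatorname{tr}K^k$.

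It remains to bound this trace. The operator $K$ is symmetric and Hilbert–Schmidt. Let $\alpha_1\ge\alpha_2\ge\dots$ be its positive eigenvalues and $-\beta_1\le-\beta_2\le\dots$ its negative ones, padded with zeros if necessary. It fixes $\sqrt F\,h$, and $K^2$ has a positive kernel. Hence $\alpha_1=1>\beta_1$.

All ordered minors of the kernel $(s-t)_+$ are nonnegative, and those of the Gaussian kernel are positive [17]. Define $K_\epsilon$ by convolving $(\cdot)_+$ with a Gaussian of variance $\epsilon$. By the Cauchy–Binet formula, $(-1)^{m(m-1)/2}\bigwedge^mK_\epsilon$ has a positive kernel on increasing $m$-tuples. Jentzsch's theorem, applied for each $m$, shows that the eigenvalues of $K_\epsilon$ alternate in sign when ordered by modulus. Since $K_\epsilon\to K$ in Hilbert–Schmidt norm,
$$1>\beta_1\ge\alpha_2\ge\beta_2\ge\alpha_3\ge\dots$$

For $s_1<s_2$ and $t_1<t_2$, the nonnegative kernel of $-\bigwedge^2K$ is a positive multiple of $(s_2-s_1)(t_2-t_1)$ whenever $s_1+t_1>0$. The square of this operator therefore has a positive kernel, and its top eigenvalue is simple. This forces $\beta_1>\alpha_2$. For odd $k\ge3$ we conclude that
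$$0<1-\beta_1^k\le\operatorname{tr}K^k=1-\sum_{j\ge1}\big(\beta_j^k-\alpha_{j+1}^k\big)<1.$$
This proves vi) and completes the proof of the theorem.

## 8. Conclusions and outlook

For $0<\lambda<1$ almost every index lies on a two-cycle or on a giant cycle, and both kinds occupy a positive fraction of the indices. The giant cycles behave like those of a uniform permutation because arcs of compatible types can be reconnected without disturbing the rest of the optimum.

If the probability of a permutation depended only on $p_1$ and $p_2$, item ii) would force $q_k=1$ for all $k\ge3$. The ansatz of [2] is thus right about the giant cycles and exponentially accurate for large fixed $k$. Near the symmetric point it fails already for $k=3$.

We have not obtained the asymptotics of an individual $P_k$ when $k$ grows with $N$. Items iii) and v) suggest that $kP_k\to1$ whenever $k\to\infty$ with $k\le(\vartheta-\epsilon)N$. A proof along the present lines would need a version of Lemma 6 for two arcs at a prescribed distance along a cycle.
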